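# GENERIC WELL-POSEDNESS OF BILEVEL OPTIMIZATION WITH A JOINTLY CONVEX LOWER-LEVEL PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Difference-of-convex methods for bilevel optimization assume that the lower-level problem is jointly convex in the upper and lower variables, and they accept any $\epsilon$-optimal lower-level response. We ask how large the set of accepted responses is, at the worst upper-level decision, when the linear part of the lower-level cost is generic. With $n$ upper-level variables and $C^{n+2}$ or semialgebraic data, its diameter is $\mathcal O(\sqrt\epsilon)$. With $C^s$ data, $s\ge2$ and $n<s<n+2$, the sharp exponent is $\frac{s-n}{4(s-1)}$. Responses are still unique at $s=n$, and uniqueness can fail for $2\le s<n$. Nonsmooth data behave like $s=2$. The exponents do not depend on the lower-level dimension or the number of constraints.

***Index Terms*—** Bilevel optimization, joint convexity, genericity, error bound, Sard's theorem

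## 1. INTRODUCTION

This paper studies the family of bilevel problems

$$\min_{x\in C,\;y\in\mathbb R^m} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'\in U(x)} g_c(x,y'),\tag{1}$$

where $g_c(x,y):=g(x,y)-\langle c,y\rangle$, $C\subset\mathbb R^n$ and $U(x):=\{y:u(x,y)\le0\}$. The function $g$ and the components of $u=(u_1,\dots,u_\ell)$ are convex in $(x,y)$ *jointly*. We call $c\in\mathbb R^m$ the tilt.

For fixed $c$, this is the model of Shen et al. [1]. Their method, CCCP-BO, uses joint convexity to linearize the value function $v_c(x):=\min_{y\in U(x)}g_c(x,y)$. It works with the relaxed constraint

$$y\in S_c^\epsilon(x):=\{y\in U(x):g_c(x,y)-v_c(x)\le\epsilon\}.\tag{2}$$

The ambiguity left by this relaxation is

$$\omega_c(\epsilon):=\sup_{x\in C}\operatorname{diam}S^\epsilon_c(x).\tag{3}$$

The supremum matters because the upper level chooses $x$ knowing $c$, so it can exploit a single degenerate $x$. Our question is: *how large is $\omega_c(\epsilon)$ for a typical tilt?*

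Convexity in $y$ alone gives no decay. If $g(x,y)=xy$ and $C=U(x)=[-1,1]$, then $x=c$ cancels the tilt, and $\omega_c(0)=2$ for all $|c|\le1$. We determine to what extent joint convexity prevents such cancellation.

### 1.1. Related works

**DC bilevel methods.** The relaxation (2) underlies the algorithms in [1, 2, 3]. Guarantees for the unrelaxed problem commonly assume lower-level growth or an error bound that is uniform in $x$; see, e.g., [4, 5].

**Generic regularity.** For a single optimization problem, generic nondegeneracy is well understood [6, 7, 8]. It is also classical that a generic cost gives a linear program at most one solution for every right-hand side. For nonlinear lower levels, the closest results give regularity after a random perturbation on a dense open set of $x$ [9] or at almost every $x$ [10, 11]. The same works show that regularity at *every* $x$ is not generic in their settings. We obtain uniqueness and growth at every $x$ in the jointly convex class.

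**Segments on convex surfaces.** A non-unique response gives a boundary segment of an epigraph, parallel to a fixed subspace of codimension $n$. Directions of boundary segments are studied in [12, 13], and Pavlica and Zajíček [14] relate them to tangent planes of DC functions. The comparison of two parallel slices in Section 4 comes from this line of work. We claim no novelty for bare uniqueness when $n\le2$, or for the mere existence of counterexamples when $n\ge3$. We also use Yomdin's polynomial approximation method [15] and adapt Whitney's construction [16].

### 1.2. Our contribution

Let $s\ge2$, count arbitrary convex data as $s=2$, and put

$$\theta(s):=\frac{s-n}{4(s-1)}.$$

**C1) Error bounds at every upper-level decision.** Under compactness and Slater's condition, almost every tilt satisfies the following (Theorems 3.2 and 4.3).

| Data | Bound on $\omega_c(\epsilon)$ |
|---|---|
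| $C^{n+2}$, or semialgebraic | $\mathcal O(\epsilon^{1/2})$ |
| $C^s$ with $n<s<n+2$ | $\mathcal O(\epsilon^{\theta(s)}\log(1/\epsilon))$ |
| $C^s$ with $s=n$ | $o(1)$ |

For example, with one upper-level variable and no smoothness, the exponent is $1/4$.

**C2) Matching examples.** No exponent in the table can be increased. At $s=n$ no power rate holds in general, and for $2\le s<n$ uniqueness can fail for a whole cube of tilts (Theorems 5.2 and 5.3). In particular, the optimal exponent jumps from $\frac1{2n+2}$ to $\frac12$ as $s$ reaches $n+2$.

## 2. PRELIMINARY

Write $z=(x,y)$, $\mathcal Z:=\{z:x\in C,\ y\in U(x)\}$ and $L_\gamma:=g+\langle\gamma,u\rangle$. Lebesgue measure is $|\cdot|$, and $\mathbb B(a,t)$ is a closed ball. A function is $C^s$ if it has $\lfloor s\rfloor$ continuous derivatives and, for non-integer $s$, those of top order are locally $(s-\lfloor s\rfloor)$-Hölder. A $\delta$-minimizer is a point whose value is within $\delta$ of the minimum. The constant $K$ may change from line to line.

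**Assumption 1.** *The set $C$ is nonempty, compact and convex. The functions $g,u_1,\dots,u_\ell$ are real-valued and convex on $\mathbb R^{n+m}$, and $\mathcal Z$ is bounded. For every $x\in C$, some $y$ satisfies $u_i(x,y)<0$ for all $i$.*

We use the following published results.

**Proposition 2.1.**

*(a) (Sard [17].) The critical values of a $C^{n+1}$ map from an $(n+m)$-dimensional manifold to $\mathbb R^m$ form a null set.*

*(b) (Bates [18].) The critical values of a function $\mathbb R^2\to\mathbb R$ with Lipschitz gradient form a null set.*

*(c) (Ioffe [19].) Let $F:\mathbb R^d\to\mathbb R^m$ be continuous and semialgebraic. For almost every $c$ and every $\bar a\in F^{-1}(c)$, there is $\kappa>0$ such that $F(\mathbb B(a,t))\supseteq\mathbb B(F(a),\kappa t)$ for all $a$ near $\bar a$ and all small $t>0$.*

*(d) (Yomdin [15].) Let $P$ be a polynomial of degree at most $D$ on $\mathbb R^d$, and let $\delta>0$. Then $\{P(w):\|w\|\le1,\ \|\nabla P(w)\|\le\delta\}$ is covered by $K(d,D)$ intervals of length $\delta$.*

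*(e) (Blaschke–Santaló [20].) An origin-symmetric convex body $M\subset\mathbb R^d$ and its polar satisfy $|M|\,|M^\circ|\le|\mathbb B(0,1)|^2$.*

The next lemma says that all near-optimal responses at $x$ lie close to one supporting hyperplane in the joint space.

**Lemma 2.2.** *Suppose Assumption 1 holds and fix $R>0$. For $x\in C$ and $\|c\|\le R$, there are a KKT multiplier $\gamma\ge0$ and a vector $\xi\in\mathbb R^n$, both uniformly bounded, with the following property. With $\zeta:=(\xi,c)$ and $\Lambda(z):=L_\gamma(z)-\langle\zeta,z\rangle$, every $y\in U(x)$ satisfies*

$$g_c(x,y)-v_c(x)=\Big[\Lambda(x,y)-\min_{\mathbb R^{n+m}}\Lambda\Big]+\sum_i\gamma_i|u_i(x,y)|.\tag{4}$$

*If $y\in S^\epsilon_c(x)$ and $z=(x,y)$, then*

$$g(\tilde z)\ge g(z)+\langle\zeta,\tilde z-z\rangle-\epsilon\qquad\forall\tilde z\in\mathcal Z.\tag{5}$$

*Moreover, $v_c(x)$ is continuous in $(c,x)\in\mathbb R^m\times C$.*

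*Proof.* By compactness of $C$, there is $\sigma>0$ such that each $x\in C$ has a point $\bar y$ with $u_i(x,\bar y)\le-\sigma$ for all $i$. Hence a multiplier exists, and $\sigma\|\gamma\|_1\le g_c(x,\bar y)-v_c(x)\le K$.

For a solution $y^*$ we have $c\in\partial_yL_\gamma(x,y^*)$. Since $L_\gamma$ is real-valued and convex, this extends to a subgradient $(\xi,c)\in\partial L_\gamma(x,y^*)$. Local Lipschitz continuity bounds $\xi$. Thus $\min\Lambda=v_c(x)-\langle\xi,x\rangle$, which gives (4). For $\tilde z\in\mathcal Z$,

$$g(\tilde z)-\langle\zeta,\tilde z\rangle\ge\Lambda(\tilde z)\ge v_c(x)-\langle\xi,x\rangle\ge g(z)-\langle\zeta,z\rangle-\epsilon,$$

which is (5).

Finally, $v$ is lower semicontinuous because $\mathcal Z$ is compact. It is upper semicontinuous because it is an infimum over strictly feasible points, and these stay feasible for nearby $x$. □

## 3. QUADRATIC GROWTH FOR SMOOTH OR SEMIALGEBRAIC DATA

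This section rests on one consequence of joint convexity: a null vector of $\nabla^2_{yy}g$ is also annihilated by the mixed block of the Hessian. To first order, moving $x$ therefore cannot cancel a tilt in a flat direction.

### 3.1. Second-order sufficiency at every decision

**Lemma 3.1.** *Let $g,u$ be convex and $C^{n+2}$. For almost every $c$, the following holds at every $x$ and every lower-level KKT pair $(y,\gamma)$. No $w\ne0$ satisfies*

$$w^\top\nabla^2_{yy}L_\gamma(z)\,w=0,\qquad\langle\nabla_yu_i(z),w\rangle=0\ \text{ whenever }\gamma_i>0.\tag{6}$$

*Proof.* For $J\subseteq\{1,\dots,\ell\}$, let $\mathcal M_J$ be the set of $z$ at which the functions $u_j$, $j\in J$, vanish and have linearly independent full gradients. If nonempty, it is a $C^{n+2}$ manifold of dimension $n+m-\#J$. Define

$$F_J:\mathcal M_J\times\mathbb R^J\to\mathbb R^m,\qquad F_J(z,\beta):=\nabla_yg(z)+\sum_{j\in J}\beta_j\nabla_yu_j(z).$$

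By Proposition 2.1(a), almost every $c$ is a regular value of all these maps.

Suppose (6) holds for such a $c$, and put $W=(0,w)$. All the full Hessians are positive semidefinite. Hence $\nabla^2g(z)W=0$, and $\nabla^2u_i(z)W=0$ whenever $\gamma_i>0$.

By Carathéodory's theorem for cones, there is $J\subseteq\{i:\gamma_i>0\}$ with independent gradients such that $\sum_i\gamma_i\nabla u_i(z)=\sum_{j\in J}\beta_j\nabla u_j(z)$ for some $\beta\geq0$. Then $z\in\mathcal M_J$ and $F_J(z,\beta)=c$. Every tangent vector $(\dot z,\dot\beta)$ satisfies

$$\langle w,DF_J(\dot z,\dot\beta)\rangle=W^\top\Big(\nabla^2g+\sum_{j\in J}\beta_j\nabla^2u_j\Big)\dot z+\sum_{j\in J}\dot\beta_j\langle\nabla_yu_j,w\rangle=0.$$

So $c$ is a critical value of $F_J$, a contradiction. □

Without constraints, the lemma says that almost every $g_c$ is parametric Morse. This property is not even dense among general $C^2$ functions [9, Example 3.5].

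### 3.2. Uniform growth

**Theorem 3.2.** *Suppose Assumption 1 holds. Suppose also that $g,u$ are $C^{n+2}$, or that $g,u,C$ are semialgebraic. For almost every $c$, there is $\mu_c>0$ such that*

$$g_c(x,y)-v_c(x)\ge\mu_c\|y-y^*\|^2\quad\forall x\in C,\ y^*\in S_c^0(x),\ y\in U(x).\tag{7}$$

*Hence the response $y_c(x)$ is unique for every $x\in C$, and $\omega_c(\epsilon)\le2\sqrt{\epsilon/\mu_c}$.*

*Proof.* **Smooth data.** Take $c$ as in Lemma 3.1 and suppose (7) fails. Then there are $x_k$, solutions $y_k^*$ and feasible points $y_k=y_k^*+t_kw_k$, with $t_k>0$ and $\|w_k\|=1$, whose optimality gaps are $o(t_k^2)$. Let $\gamma^k$ be given by Lemma 2.2. Along a subsequence,

$$(x_k,y_k^*,\gamma^k,w_k,t_k)\to(x,y^*,\gamma,w,t),$$

and $(y^*,\gamma)$ is a KKT pair at $x$.

Both terms in (4) are nonnegative, so both are $o(t_k^2)$. Taylor's formula for the first term gives, in the limit,

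$$\int_0^1(1-\tau)\,w^\top\nabla^2_{yy}L_\gamma(x,y^*+\tau tw)\,w\,d\tau=0.$$

The quadratic form therefore vanishes for all $\tau\in[0,1]$.

Now let $\gamma_i>0$. The corresponding form of $u_i$ also vanishes, so $\langle\nabla_yu_i(x,y^*+\tau tw),w\rangle$ is constant in $\tau$. Since $u_i(x_k,y_k^*)=0$ for large $k$, this constant equals $\lim_k u_i(x_k,y_k)/t_k$. The limit is zero by the second term in (4). Thus (6) holds, a contradiction.

**Semialgebraic data.** The Moreau envelope

$$e(a):=\min_{z\in\mathcal Z}\Big\{g(z)+\tfrac12\|a-z\|^2\Big\}$$

is convex and semialgebraic, with $1$-Lipschitz gradient. Take $c$ as in Proposition 2.1(c) for $F=\nabla_ye$.

Let $z^*=(x,y^*)$ with $y^*\in S^0_c(x)$, and put $a^*=z^*+\zeta$. By (5), the minimum defining $e(a^*)$ is attained at $z^*$. Hence $\nabla e(a^*)=\zeta$, and all such points $a^*$ lie in one compact subset of $F^{-1}(c)$. By compactness, a single $\kappa$ works on a $\delta$-neighborhood of this subset.

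At a point of this neighborhood where $\nabla e$ is differentiable, the inclusion in (c) gives $\|DF^\top w\|\ge\kappa\|w\|$. Since $0\preceq\nabla^2e\preceq I$, for $W=(0,w)$ we obtain

$$W^\top\nabla^2e\,W\ge\|\nabla^2e\,W\|^2=\|DF^\top w\|^2\ge\kappa^2\|w\|^2.$$

By Rademacher's theorem, Fubini's theorem and continuity, $e$ is $\kappa^2$-strongly convex on every segment in the neighborhood along which $x$ is constant.

For $z=(x,y)\in\mathcal Z$ we have $e(z+\zeta)\le g(z)+\frac12\|\zeta\|^2$, with equality at $z^*$. Therefore

$$g_c(x,y)-v_c(x)\ge e(z+\zeta)-e(a^*)-\langle\zeta,z-z^*\rangle\ge\tfrac{\kappa^2}{2}\min\{\|y-y^*\|,\delta\}^2.$$

Since $\mathcal Z$ is bounded, (7) follows. □

The exponent $1/2$ is attained by $g=\|y\|^2$. With $C^{n+2}$ data and a single constraint, Slater's condition also gives $\nabla_yu\ne0$ at active points. Lemma 3.1 and Robinson's strong regularity theorem [21] then make $y_c$ Lipschitz on $C$.

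## 4. ERROR BOUNDS THROUGH THE LENS OF NEAR-CRITICAL VALUES

Below $C^{n+2}$, Sard's theorem no longer applies to the maps $F_J$. We instead estimate the measure of the tilts that admit a long, nearly optimal segment.

**Assumption 2.** *Either $s=2$ and no smoothness is required, or $s>2$ and $g,u$ are $C^s$.*

Such a segment has two ends, and both must be located. The following second-moment bound does this at no cost in the exponent.

**Lemma 4.1.** *Let $\phi$ be a proper closed convex function on $\mathbb R^d$ with domain in $\mathbb B(0,R)$, and let $0<r\le1$. Let $A(b)$ be the set of $2r^2$-minimizers of $\phi-\langle b,\cdot\rangle$. There is a measurable function $N$ such that $A(b)$ is covered by at most $N(b)$ balls of radius $2r$, and*

$$\int_{\|b\|\le R}N(b)^2\,db\le K(d,R).$$

*Proof.* Put $T(b)=b+A(b)+\mathbb B(0,r)$ and $N(b)=|T(b)|/|\mathbb B(0,r)|$. A maximal $2r$-separated subset of $A(b)$ gives the cover. For $\|b\|\le R$, the sets $T(b)$ are convex, lie in $\Omega:=\mathbb B(0,2R+1)$, and have a compact graph.

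Let $\psi(a)=\min_y\{\phi(y)+\frac12\|a-y\|^2\}$ and $\delta=3r^2$. We have

$$\min(\psi-\langle b,\cdot\rangle)=\min(\phi-\langle b,\cdot\rangle)-\tfrac12\|b\|^2.$$

For $a=b+y+w$ we also have

$$\psi(a)-\langle b,a\rangle\le\phi(y)-\langle b,y\rangle-\tfrac12\|b\|^2+\tfrac12\|w\|^2.$$

So every point of $T(b)$ is a $\delta$-minimizer of $\psi-\langle b,\cdot\rangle$.

For $a\in\Omega$, define

$$\begin{aligned}M_a&:=\{w\in\Omega:\psi(a+w)+\psi(a-w)-2\psi(a)\le2\delta\},\\ G_a&:=\{b:a\text{ is a }\delta\text{-minimizer of }\psi-\langle b,\cdot\rangle\}.\end{aligned}$$

If $\|b\|\le R$ and $a\pm w\in T(b)$, then $a\in T(b)$, $b\in G_a$ and $w\in M_a$. Writing pairs of points as $a\pm w$ gives

$$\int_{\|b\|\le R}|T(b)|^2\,db\le2^d\int_\Omega|G_a|\,|M_a|\,da.$$

Take $b_1,b_2\in G_a$ and $w\in M_a$. Adding the inequalities

$$\psi(a+w)\ge\psi(a)+\langle b_1,w\rangle-\delta,\qquad\psi(a-w)\ge\psi(a)-\langle b_2,w\rangle-\delta$$

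yields $\langle b_1-b_2,w\rangle\le4\delta$. Thus a translate of $G_a$ lies in $4\delta M_a^\circ$. Since $M_a$ is a symmetric convex body, Proposition 2.1(e) gives $|G_a||M_a|\le Kr^{2d}$. □

Now fix $R$ with $\mathcal Z\subseteq\mathbb B(0,R)$, an index $j$, and numbers $q\in\mathbb R$ and $h>0$. Let $E(\epsilon)$ be the set of $c\in\mathbb B(0,R)$ for which there exist

$$x\in C,\qquad y^0,y^1\in S_c^\epsilon(x),\qquad y^0_j=q,\quad y^1_j=q+h.\tag{8}$$

This set is compact by continuity of $v$.

**Lemma 4.2.** *Under Assumptions 1 and 2,*

$$|E(\epsilon)|\le K\epsilon^{2\theta(s)}/h\qquad\text{for }0<\epsilon\le1,$$

*where $K$ does not depend on $q,h,\epsilon$. If $s=n$, then $|E(0)|=0$.*

*Proof.* Take $j=m$, and write $y=(\hat y,y_m)$ and $c=(b,t)$. When $m=1$, omit $b$ and $\hat y$, and take $N_i=1$ below. Set $r=\epsilon^{1/(2s-2)}$, so that

$$\sqrt\epsilon=r^{s-1},\qquad\epsilon\le r^s\le r^2,\qquad r^{s-n}=\epsilon^{2\theta(s)}.$$

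A *witness* for $c\in E(\epsilon)$ consists of points $z^i=(x,y^i)$ satisfying (8), together with $\gamma,\xi$ from Lemma 2.2. We may assume that the slices $\mathcal Z_i:=\mathcal Z\cap\{y_m=q+ih\}$, $i=0,1$, are nonempty.

**Step 1: locating the two ends.** The vectors $x+\xi$ lie in a fixed bounded set. Choose an $r$-net $\mathcal N$ of that set with at most $Kr^{-n}$ points. Define

$$\Psi_{p,b}(z):=g(z)+\tfrac12\|x-p\|^2-\langle b,\hat y\rangle,\qquad V_i(p,b):=\min_{\mathcal Z_i}\Psi_{p,b}.$$

For a witness and $\tilde z\in\mathcal Z_i$, inequality (5) gives

$$\begin{aligned}\Psi_{p,b}(\tilde z)-\Psi_{p,b}(z^i)&\ge-\epsilon+\langle x+\xi-p,\tilde x-x\rangle+\tfrac12\|\tilde x-x\|^2\\&\ge-\epsilon-\tfrac12\|x+\xi-p\|^2.\end{aligned}\tag{9}$$

Hence there is one $p\in\mathcal N$ such that, for both $i$, the point $z^i$ lies in the set $A_i(p,b)$ of $2r^2$-minimizers of $\Psi_{p,b}$ on $\mathcal Z_i$.

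Evaluating $\Psi_{p,b}$ at midpoints shows that the $x$-projection of $A_i(p,b)$ has diameter at most $4r$. Its $\hat y$-projection is covered by Lemma 4.1, applied to

$$\phi(\hat y)=\min\{g(z)+\tfrac12\|x-p\|^2:z=(x,\hat y,q+ih)\in\mathcal Z\}.$$

So $A_i(p,b)$ is covered by at most $N_i(p,b)$ balls of radius $6r$. By the Cauchy–Schwarz inequality,

$$\int_{\|b\|\le R}N_0(p,b)\,N_1(p,b)\,db\le K.\tag{10}$$

**Step 2: the case $s=2$.** A witness satisfies

$$|\Psi_{p,b}(z^1)-\Psi_{p,b}(z^0)-th|=|g_c(z^1)-g_c(z^0)|\le\epsilon.$$

Thus $th$ is within $3r^2$ of $(V_1-V_0)(p,b)$ for some $p\in\mathcal N$. Fubini's theorem gives $|E(\epsilon)|\le Kr^{2-n}/h$.

If $n=2$ and $\epsilon=0$, take $p=x+\xi$ exactly. By (9), $z^i$ attains $V_i(p,b)$. Each $V_i(\cdot,b)$ is the Moreau envelope of a closed convex function, so its gradient is Lipschitz and equals $p-x$ at this $p$. Hence $th$ is a critical value of $(V_1-V_0)(\cdot,b)$. Proposition 2.1(b) and Fubini's theorem give $|E(0)|=0$.

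**Step 3: the case $s>2$.** Choose an integer $\nu\ge2$ with $(2s-2)(1-1/\nu)\ge s$. For fixed $b$, regard $z^i=(x,\hat y^i,q+ih)$ as a function of $w=(x,\hat y^0,\hat y^1)$. Substitute $\gamma_k=\tau_k^\nu$, and define

$$H(w,\tau):=L_\gamma(z^1)-L_\gamma(z^0)-\langle b,\hat y^1-\hat y^0\rangle.$$

We claim that every witness satisfies

$$|H-th|\le r^s,\qquad\|\nabla_wH\|\le Kr^{s-1},\qquad\|\nabla_\tau H\|\le Kr^s.\tag{11}$$

Indeed, $H-th=\Lambda(z^1)-\Lambda(z^0)$, and both $z^i$ are $\epsilon$-minimizers of $\Lambda$ on $\mathbb R^{n+m}$ by (4). This gives the first bound. A step of length $\sqrt\epsilon$ against the gradient shows that $-\epsilon\le-\sqrt\epsilon\,\|\nabla\Lambda(z^i)\|+K\epsilon$, which gives the second. For the third, put $\Delta_k=|u_k(z^1)-u_k(z^0)|$. Then $\Delta_k\le K$, and $\gamma_k\Delta_k\le\epsilon$ by (4). Hence

$$|\partial_{\tau_k}H|=\nu\gamma_k^{1-1/\nu}\Delta_k\le K\epsilon^{1-1/\nu}\le Kr^s.$$

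Fix $b$, $p$ and one ball from each of the two covers in Step 1. Consider the witnesses whose ends lie in these two balls. If there are any, fix one of them, with primal coordinates $\bar w$. All the others satisfy $\|w-\bar w\|\le24r$.

In $H$, replace $g$ and $u$ by their Taylor polynomials of degree $\lfloor s\rfloor$ at the respective ends of the fixed witness. This produces a polynomial $P$ of degree at most $\lfloor s\rfloor+\nu$. In the variables $((w-\bar w)/r,\tau)$, the witnesses lie in a ball of bounded radius. On that ball, $P-H$ and its gradient are at most $Kr^s$.

By (11), the rescaled gradient of $P$ is at most $Kr^s$ at each witness, and $|P-th|\le Kr^s$ there. Proposition 2.1(d) therefore places the values $th$ in at most $K$ intervals of length $Kr^s$. Summing over pairs of balls and over $p$, and using (10), we get

$$|E(\epsilon)|\le\frac{Kr^s}{h}\sum_{p\in\mathcal N}\int_{\|b\|\le R}N_0N_1\,db\le\frac{Kr^{s-n}}{h}.\tag{12}$$

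Finally, let $s=n\ge3$ and $\epsilon=0$. Step 1 now holds for every $r\in(0,1]$, and all three quantities in (11) vanish. The $n$-th derivatives are uniformly continuous on bounded sets. The rescaled Taylor errors are thus at most $\eta(r)r^n$, where $\eta(r)\to0$ as $r\to0$. Then (12) becomes $|E(0)|\le K\eta(r)/h$, and we let $r\to0$. □

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold with $s\ge n$.*

*(a) For each $R$ there is $K$ such that, for all $\lambda>0$ and $0<\epsilon\le1$,*

$$\big|\{c\in\mathbb B(0,R):\omega_c(\epsilon)>\lambda\}\big|\le K\epsilon^{2\theta(s)}/\lambda^2.\tag{13}$$

*Consequently $\int_{\|c\|\le R}\omega_c(\epsilon)\,dc\le K\epsilon^{\theta(s)}$, and $\omega_c(\epsilon)=\mathcal O(\epsilon^{\theta(s)}\log(1/\epsilon))$ for almost every $c$.*

*(b) For almost every $c$, the response $y_c(x)$ is unique for every $x\in C$ and continuous in $x$, and $\omega_c(\epsilon)\to0$ as $\epsilon\to0$.*

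*Proof.* We may assume $\lambda\le\operatorname{diam}\mathcal Z$. Put $h=\lambda/(2\sqrt m)$. If $\omega_c(\epsilon)>\lambda$, then some coordinate varies by more than $2h$ on some convex set $S^\epsilon_c(x)$. So (8) holds for some $j$ and some $q\in h\mathbb Z$. There are at most $K/h$ relevant pairs $(j,q)$, and Lemma 4.2 gives (13).

Integrating (13) over $\lambda\ge\epsilon^{\theta(s)}$ gives the mean bound. The almost-everywhere bound follows from the Borel–Cantelli lemma with $\epsilon=2^{-k}$ and $\lambda=k2^{-k\theta(s)}$, together with monotonicity of $\omega_c$.

For $s>n$, part (a) gives $\omega_c(0)=0$ almost everywhere. For $s=n$, the tilts with $\omega_c(0)>0$ lie in the countable union of the null sets $E(0)$ with rational $q,h$ and integer $R$. The remaining claims in (b) follow from uniqueness, compactness of $\mathcal Z$ and continuity of $v_c$. □

These bounds apply directly to CCCP-BO, whose iterates satisfy (2) by [1, Lemma 4.1]. Let $f$ be $L_f$-Lipschitz in $y$, and let $c$ be as in Theorem 3.2 or 4.3. Every point satisfying (2) obeys

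$$\|y-y_c(x)\|\le\omega_c(\epsilon),\qquad|f(x,y)-f(x,y_c(x))|\le L_f\,\omega_c(\epsilon).$$

The relaxed and exact optimal values thus differ by at most $L_f\omega_c(\epsilon)$. Moreover, the optimistic and pessimistic versions of (1) coincide.

## 5. MATCHING EXAMPLES

All examples use $C=[-6,6]^n$ and $u(x,y)=\|y\|^2-36-m$. We construct them for $m=1$. For $m>1$, add $\frac12\sum_{k\ge2}y_k^2$ to $g$ and set $y_k=c_k$ for $k\ge2$.

Fix a smooth convex function $\rho$ with $\rho(t)=0$ for $t\le-1$ and $\rho(t)=t$ for $t\ge1$. Note that $0\le\rho'\le1$.

**Lemma 5.1.** *Let $G\in C^s(\mathbb R^{n+1})$ with $s\ge2$. Suppose that on each bounded set there is $K>0$ with*

$$\|\nabla_x\partial_yG\|^2\le K\,\partial_{yy}G.\tag{14}$$

*Then for every $R>0$ there are a constant $M$ and a convex $g\in C^s(\mathbb R^{n+1})$ with $g=G+M\|x\|^2$ on $\mathbb B(0,R)$.*

*Proof.* By (14),

$$2\dot y\,\langle\nabla_x\partial_yG,\dot x\rangle\ge-K\|\dot x\|^2-\dot y^2\,\partial_{yy}G.$$

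So $g_1=G+M\|x\|^2$ is convex on $\mathbb B(0,3R)$ for large $M$. Let $g_2=M'(\|z\|^2-2R^2)$. The function $g=g_1+\rho(g_2-g_1)$ is convex on that ball, since it is convex and nondecreasing in $(g_1,g_2)$. For large $M'$, it equals $g_1$ on $\mathbb B(0,R)$ and equals $g_2$ when $2R\le\|z\|\le3R$. Extend it by $g_2$. □

The term $M\|x\|^2$ does not affect $S_c^\epsilon(x)$. It therefore suffices to construct $G$ satisfying (14).

**Theorem 5.2.** *If $2\le s<n$, there is a $C^s$ instance satisfying Assumption 1 with $\omega_c(0)\ge1$ for every $c\in[0,1]^m$.*

*Proof.* Choose an integer $A$ so large that $N:=A^n>\alpha^s$, where $\alpha:=2A$. Divide $[0,1]^n$ into $N$ equal cubic cells, numbered $0,\dots,N-1$. Let $T_k$ be the homothety from $[0,1]^n$ onto the cube $Q_k$ of side $1/\alpha$ concentric with cell $k$. Let $\mathcal T_j$ be the set of $j$-fold compositions of these maps, and call their images level-$j$ cubes.

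Choose $\tau,\chi\in C_c^\infty((0,1)^n)$ with $0\le\chi\le1$, such that $\tau=k/N$ and $\chi=1$ on $Q_k$. Define

$$H=\sum_{j\ge0}N^{-j}\sum_{T\in\mathcal T_j}\tau\circ T^{-1},\qquad W=1-\Big(1-\frac1N\Big)\sum_{j\ge0}N^{-j}\sum_{T\in\mathcal T_j}\chi\circ T^{-1}.$$

Terms of one level have disjoint supports. Level $j$ therefore has $C^s$ norm $\mathcal O((\alpha^s/N)^j)$, and $H,W\in C^s$.

At a point lying in a level-$j$ cube but in no level-$(j+1)$ cube,

$$W\ge N^{-j-1},\qquad\|\nabla H\|^2+\|\nabla W\|^2\le K(\alpha/N)^{2j}\le KN^{-j}.$$

At a point lying in cubes of all levels, $W$, $\nabla H$ and $\nabla W$ vanish. Outside $[0,1]^n$ we have $H=0$ and $W=1$. Hence $G=yH(x)+\frac12y^2W(x)$ satisfies (14).

Given $c\in[0,1]$, its base-$N$ digits select nested cubes. Their common point $x$ has $H(x)=c$ and $W(x)=0$. Thus $G(x,y)-cy=0$ for all $y$, and every feasible response at $x$ is optimal. □

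To match the exponent $\theta(s)$, we subdivide in $y$ as well. In each box we then insert a segment that is as flat as (14) allows.

**Theorem 5.3.** *Let $\max\{2,n\}\le s<n+2$ and $\theta'>\theta(s)$. There are $\epsilon_0>0$ and a $C^s$ instance satisfying Assumption 1 such that*

$$\omega_c(\epsilon)\ge\epsilon^{\theta'}\qquad\text{for all }c\in[0,1]^m\text{ and }0<\epsilon\le\epsilon_0.$$

*Proof.* **Step 1: prescribing slopes.** Fix $\chi\in C_c^\infty((-1,2)^n)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^n$. Let $P$ be smooth, with $|P|\le2$ on $(-1,2)^n\times\mathbb R$. Define

$$\Gamma[P](x,y):=\chi(x)\,\rho\Big(4+\int_0^yP(x,t)\,dt-\frac{y^2}2\Big).$$

The argument of $\rho$ is at most $4+2|y|-y^2/2$ on the support of $\chi$, and at least $3/2$ on $[0,1]^{n+1}$. So $\Gamma[P]$ has compact support in $(-1,2)^n\times(-6,6)$. Differentiation gives

$$y+\partial_y\Gamma[P]=P\ \text{ on }[0,1]^{n+1},\qquad1+\partial_{yy}\Gamma[P]\ge\min\{1,\partial_yP\}\ \text{ everywhere}.\tag{15}$$

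**Step 2: one generation of boxes.** For a large integer $A$, set

$$B=\lceil13^{s/2}A^{(s-n)/2}\rceil,\qquad\alpha=13A,\qquad\beta=13B,\qquad N=A^nB.$$

Then $N\beta>\alpha^s$, so $\eta:=\alpha^2/(N\beta)<1$. Since $s<n+2$, we also have $\beta\le\alpha$ for large $A$.

Divide $[0,1]^{n+1}$ into cells with $x$-sides $1/A$ and $y$-side $1/B$. Number them $0,\dots,N-1$, row by row in increasing $y$, using the same order within each row. Let $z_k$ be the center of cell $k$, and put

$$Q=[-6,6]^{n+1},\qquad T_k(x,y)=z_k+(x/\alpha,\ y/\beta).$$

The box $T_k(Q)$ lies in the interior of cell $k$.

Choose a smooth $P(x,y)=\tau(x)+\sigma(y)$ with $0\le\tau\le1$, $|\sigma|\le1$ and $\sigma'>0$, such that

$$P(T_k(x,y))=(k+y)/N\qquad\text{for }(x,y)\in Q.\tag{16}$$

This is possible when $A^n>12$. Take $\tau=i/N$ on the boxes of column $i$. On the boxes of row $i'$, the required values of $\sigma$ fill $[i'/B-6/N,\ i'/B+6/N]$. These intervals are disjoint, increasing and contained in $(-1,1)$.

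Let $\varphi=\Gamma[P]$ and $\psi(x,y)=\Gamma[x_1](x-3e_1,y)$, where $x_1$ denotes the first coordinate function. Their supports are disjoint and interior to $Q$. Put $\varphi_j=\varphi+(1-\eta^j)\psi$. By (15), there is $\lambda>0$, independent of $j$, with

$$1+\partial_{yy}\varphi_j\ge\lambda\eta^j.\tag{17}$$

**Step 3: iteration.** Let $\mathcal T_j$ be the set of $j$-fold compositions of the $T_k$, and define

$$G:=\frac{y^2}2+\sum_{j\ge0}(N\beta)^{-j}\sum_{T\in\mathcal T_j}\varphi_j\circ T^{-1}.$$

Since $\beta\le\alpha$, level $j$ has $C^s$ norm $\mathcal O((\alpha^s/(N\beta))^j)$. Hence $G\in C^s$.

Let $G_j$ be $y^2/2$ plus the levels below $j$. For $T=T_{k_1}\circ\dots\circ T_{k_j}$, put $k_T=\sum_ik_iN^{j-i}$. Induction using (15) and (16) gives, for $(x,y)\in Q$,

$$(\partial_yG_j)(T(x,y))=\frac{k_T+y}{N^j},\qquad(\partial_yG_{j+1})(T(x,y))=\frac{k_T+y+\partial_y\varphi_j(x,y)}{N^j}.\tag{18}$$

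Near a point of $T(Q)$ that lies in no box of the next level, $G=G_{j+1}$. At such a point, (17) and (18) give

$$\partial_{yy}G\ge\lambda(\beta\eta/N)^j=\lambda(\alpha/N)^{2j},\qquad\|\nabla_x\partial_yG\|\le K(\alpha/N)^j.$$

At a point lying in boxes of all levels, (18) and $C^2$ convergence give $\nabla_x\partial_yG=0$ and $\partial_{yy}G\ge0$. Outside $Q$ we have $G=y^2/2$. So (14) holds.

**Step 4: a nearly optimal segment for every tilt.** Given $c\in[0,1]$ and $j\ge0$, choose $T\in\mathcal T_j$ and $t\in[0,1]$ with $N^jc=k_T+t$. The segment $T(\{(3+t)e_1\}\times[0,1])$ has length $\beta^{-j}$ and avoids the boxes of the next level. By (15) and (18),

$$(\partial_yG)\big(T((3+t)e_1,y)\big)=c+(\eta/N)^j(y-t),\qquad0\le y\le1.$$

The point with $y=t$ is therefore a lower-level solution. Every point of the segment has optimality gap at most

$$\delta_j:=\big(\eta/(N\beta)\big)^j=\big(\alpha/(N\beta)\big)^{2j}.$$

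Thus $\omega_c(\delta_j)\ge\beta^{-j}$. By monotonicity,

$$\omega_c(\epsilon)\ge\beta^{-1}\epsilon^{\theta_A}\quad\text{for }0<\epsilon\le1,\qquad\theta_A:=\frac{\log\beta}{2\log(N\beta/\alpha)}.$$

As $A\to\infty$, we have $\log\beta=\frac{s-n}2\log A+\mathcal O(1)$ and $\log(N\beta/\alpha)=(s-1)\log A+\mathcal O(1)$. Hence $\theta_A\to\theta(s)$, and any large $A$ with $\theta_A<\theta'$ proves the theorem. □

## 6. CONCLUSIONS

Joint convexity enters DC bilevel methods as a way to linearize the value function. We have shown that it also lets one generic tilt control the lower level at all upper-level decisions. The sharp smoothness thresholds are $n$ for uniqueness when $n\ge3$, and $n+2$ for quadratic growth. Between them, the sharp exponent is $\frac{s-n}{4(s-1)}$.

These results describe typical members of the family (1). They do not say that a small tilt preserves the optimistic value of a degenerate instance, and their constants depend on the data and the dimensions. Two questions remain open: i) whether the logarithm in the almost-everywhere bound can be removed, as it is in the mean; and ii) how small $\mu_c$ can be with a given probability.
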